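# Multiple Instance Learning without a Margin: Smoothed VC-Dimension of Finite-Parameter Manifold Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

When the bags in Multiple Instance Learning (MIL) are manifolds, even halfspaces can have infinite VC-dimension, however smooth the bags are. Known quantitative guarantees therefore require a margin or special algebraic structure. We show that for sufficiently smooth families of bags with finitely many parameters, this failure is exceptional.

Consider a $d$-parameter family of $n$-dimensional bags, and classifiers with $p$ parameters that threshold a linear function of $C^k$ features. Suppose that $k$ exceeds $n^2pd$ by a polylogarithmic factor. We prove that adding a Gaussian polynomial of scale $\sigma$ to the features makes the VC-dimension finite almost surely. With high probability it is nearly linear in $p$ and logarithmic in $1/\sigma$. No margin is needed, and the data distribution may depend on the perturbation.

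For curves and halfspaces we show that the dependence on $\sigma$ is optimal up to a factor of order $\log k$. We also show that the number of derivatives must grow at least linearly in each of $d$ and $p$.

## 1. Introduction

In Multiple Instance Learning (Dietterich et al., 1997), labels are attached to sets of instances, called *bags*, and record whether some instance in the bag is positive. For finite bags the statistical cost of this weak supervision is small: passing from instances to bags of size $r$ multiplies the VC-dimension by $O(\log r)$ (Sabato & Tishby, 2012).

A detector that slides a window over a signal sees a continuum of instances. Babenko et al. (2011) modeled such bags as low-dimensional manifolds, and examined the natural expectation that smoothness can take the place of finite size. They found that it cannot, since halfspaces shatter arbitrarily many short, nearly straight curves. They recovered a generalization bound by assuming Lipschitz classifiers and a margin. Restricting to bags with finitely many parameters does not remove the obstacle. Even a one-parameter $C^\infty$ family can have infinite VC-dimension (Appendix A.3).

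Without a margin, the known finiteness theorems rely on special structure. Explicit bounds exist for semialgebraic and Pfaffian classes (Goldberg & Jerrum, 1995; Karpinski & Macintyre, 1997). Finiteness holds for every class definable in an o-minimal structure (Laskowski, 1992), and Filmus et al. (2026) use definability against a similar blow-up in strategic classification.

The closest result to ours is due to Grigoriev (2005); see also Le Gal (2010). He showed that a residual set of $C^\infty$ functions on a cube generate o-minimal structures. This implies finite VC-dimension for Baire-generic $C^\infty$ models, including models more general than ours. However, it gives no numerical bound and no probability estimate, and it does not cover finitely many derivatives.

In this work we give a smoothed analysis, in the sense of Spielman & Teng (2004), of the VC-dimension itself. An adversary picks any sufficiently smooth feature map on a finite-parameter family of bags. A tiny random polynomial is added to the features. The adversary then picks the distribution and the labels, knowing the perturbation. We bound the sample complexity of linear threshold classifiers on the resulting features, without a margin. This differs from smoothed models that add noise to the examples or bound their density (Rakhlin et al., 2011; Haghtalab et al., 2020), because here the distribution is unrestricted.

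The number of derivatives turns out to decide the outcome. Take $d$-parameter families of curves in $\mathbb R^N$, $N\ge2$, classified by halfspaces.

- If $k\ge C\,dN\log^2(2dN)$, the families of infinite VC-dimension are nowhere dense in $C^k$.
- If $2\le k\le(\max\{d,N\}-3)/2$, they are generic in some open subset of $C^k$.

## 2. Problem Formulation and Analysis

Let $\mathcal I=[0,1]^{D_0}$ be the space of raw instances, and let $d,n\ge 1$. The bags are $b_z=u(z,\cdot)$ for $z\in[0,1]^d$, where
$$u:[0,1]^d\times[0,1]^n\to\mathcal I$$
is a polynomial map of degree at most $\Delta$, with $\Delta\ge1$. For example, $z$ may list the coefficients of a signal in a polynomial basis, and $u(z,\alpha)$ may be the window at position $\alpha$.

A *feature map* is a function $\Phi:[0,1]^q\times\mathcal I\to\mathbb R^N$. Its first argument holds $q\ge0$ trainable parameters. The instance and bag hypotheses are
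$$h(x)=\mathbf 1\{\langle w,\Phi(\theta,x)\rangle\ge c\},\qquad \bar h(b_z)=\max_{\alpha\in[0,1]^n}h(b_z(\alpha)),$$
where $\theta\in[0,1]^q$, $w\in\mathbb R^N$ and $c\in\mathbb R$. We denote the bag class by $\overline{\mathcal H}(\Phi)$. It has $p=q+N+1$ parameters, and $\Phi$ has $D=q+D_0$ arguments.

We call $q=0$ with $u$ the identity the *halfspace case*. Here $\alpha\mapsto\Phi(z,\alpha)$ is an arbitrary smooth $d$-parameter family of bags in $\mathbb R^N$, classified by halfspaces, and perturbing $\Phi$ simply deforms the bags. At the other extreme, $N=1$ and $q>0$ describes an arbitrary smooth scoring function.

### 2.1. Smoothness and Perturbations

For a $C^k$ map $F$ on a cube, $\|F\|_k$ is the largest absolute value of any partial derivative of order at most $k$ of any coordinate. The seminorm $|F|_k$ uses derivatives of order exactly $k$.

Let $\mathcal P_k$ be the space of polynomial maps $\mathbb R^D\to\mathbb R^N$ of degree at most $k$. Monomial coefficients identify it with $\mathbb R^J$, where $J\le N(D+1)^k$. Logarithms are to base two.

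**Definition 1** *A $(k,\sigma)$-perturbation is a random $Q\in\mathcal P_k$ whose coefficients are independent centered Gaussians of variance $\sigma^2$.*

Finite-dimensional perturbations are the standard way to define "almost every" in a function space (Hunt et al., 1992). We state our results next and prove them in the Appendix.

### 2.2. Learning with Perturbed Bags

#### 2.2.1. $\mathrm{VC}(\overline{\mathcal H})$ Can Be Robustly Infinite with Too Few Derivatives

Length and curvature involve only two derivatives. One might hope that two derivatives, together with general position, are enough for learning. They are not, and no number of derivatives independent of the dimensions is enough.

**Theorem 2** *Consider the halfspace case with $n=1$ and $N\ge2$. Let $k\ge2$, and suppose that $d\ge2k+3$ or $N\ge2k+1$. Then there are $\Phi\in C^k$ and $\epsilon>0$ such that*
$$\mathrm{VC}\big(\overline{\mathcal H}(\Phi+Q)\big)=\infty\quad\text{for every }Q\in C^{k+1}\text{ with }\|Q\|_k<\epsilon .$$
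*All these bags are embedded curves of uniformly bounded length and curvature. Moreover, infinite VC-dimension holds on a residual subset of the open $\epsilon$-ball around $\Phi$ in $C^k$.*

The reason is that spare parameters, in either the bag or the classifier, can cancel the Taylor polynomial of the perturbation. This exposes whatever fine structure is hidden in $\Phi$. The construction spends a constant number of parameters per derivative, which suggests that it fails once derivatives are plentiful. Our main theorem shows that every construction then fails.

#### 2.2.2. Learning without a Margin

**Theorem 3** *There is an absolute constant $C$ with the following property. Put $\lambda=\log(2k\Delta)$, and suppose that*
$$k\ge C\,n^2p\,d\,\lambda^2. \tag{1}$$
*Let $\Phi\in C^k$ satisfy $|\Phi|_k\le M$, where $M>0$. Let $Q$ be a $(k,\sigma)$-perturbation, and let $0<\delta<1$. With probability at least $1-\delta$,*
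$$\mathrm{VC}\big(\overline{\mathcal H}(\Phi+Q)\big)\le C\,p\,n^2\lambda\left(n^2\lambda+\log D+\frac1k\log\Big(1+\frac{M}{\sigma\delta}\Big)\right). \tag{2}$$
*On the same event, (2) holds with $\Phi+Q$ replaced by any $\Psi$ satisfying $\|\Psi-\Phi-Q\|_k\le\eta$, where $\eta>0$ does not depend on $Q$.*

Condition (1) holds for all large $k$, so the theorem applies to every $C^\infty$ feature map. For the smallest admissible $k$, we have $\lambda=O(\log(2npd\Delta))$. The bound is then nearly linear in $p$, and only polylogarithmic in the number $d$ of bag parameters.

**Corollary 4** *Under the assumptions of Theorem 3, let $V$ be the right side of (2).*

*(a) With probability at least $1-\delta$ over $Q$, the following holds for every distribution over labeled bags and every $0<\delta'<1$. With probability at least $1-\delta'$ over an i.i.d. sample $S_m$ of size $m$, the true and empirical errors of all $\bar h\in\overline{\mathcal H}(\Phi+Q)$ satisfy*
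$$\big|\mathrm{err}(\bar h)-\widehat{\mathrm{err}}(\bar h,S_m)\big|\le O\left(\sqrt{\frac{V+\log(1/\delta')}{m}}\right).$$

*(b) Almost surely, $\overline{\mathcal H}(\Phi+Q)$ has finite VC-dimension.*

*(c) The feature maps of finite VC-dimension contain an open dense subset of $C^k$.*

To see the difficulty, cut the bags into small pieces and replace $\Phi$ by a Taylor polynomial on each. Polynomials produce few labelings. But without a margin, an arbitrarily small Taylor remainder can change any label.

We get around this by looking at one table of labels at a time, with $a$ pieces as rows and $a'$ hypotheses as columns. On such a table, the effect of the remainder can be reproduced exactly by a tiny change in the coefficients of $Q$. This remains true when the pieces or the hypotheses nearly coincide.

Hence, if the smooth model realizes a table, then $Q$ is very close to the set of perturbations for which the polynomial model realizes it. That set is semialgebraic, and a Gaussian point is unlikely to be very close to it without belonging to it. So, with high probability, *every small table of the smooth model is also a table of the polynomial model*, possibly at different bags and hypotheses. Counting polynomial tables finishes the proof.

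Several ingredients have a history. Local Taylor approximation combined with semialgebraic complexity is Yomdin's method, and Lemma 12 adapts an argument of Vitushkin and Ivanov (see Yomdin & Comte, 2004). Gass & Stecconi (2024) and Ancona & Letendre (2023) use Kergin interpolation to handle colliding zeros of Gaussian fields. We need a one-sided version of it, because a negative bag imposes infinitely many constraints.

### 2.3. Dependence on the Size of the Perturbation

Take curves and halfspaces, with $M=1$ and $\delta$ fixed. As $\sigma\to0$, the bound (2) becomes $O\big(\frac{N\log k}{k}\log\frac1\sigma\big)$. This is optimal up to the factor $\log k$.

**Theorem 5** *Consider the halfspace case with $n=1$, and fix $N\ge4$ and $d,k\ge1$. For every sufficiently small $\sigma$ there is $\Phi\in C^\infty$ with $\|\Phi\|_k\le1$ such that a $(k,\sigma)$-perturbation $Q$ satisfies, with probability at least $1/2$,*
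$$\mathrm{VC}\big(\overline{\mathcal H}(\Phi+Q)\big)\ge\frac{N}{30k}\log\frac1\sigma .$$

## 3. Conclusion

For finite-parameter families of manifold bags and linear thresholds of smooth features, enough derivatives almost surely give distribution-free learnability, with an explicit sample bound and no margin. The guarantee is statistical. It concerns the perturbed class, and it does not provide an efficient training algorithm.

For curves and halfspaces, the number of derivatives needed lies between $\Omega(d+N)$ and $O(dN\log^2(2dN))$. This determines it up to logarithms when either dimension is fixed. The joint dependence remains open. So does a quantitative bound for general nonsmooth instance classifiers.

## A. Appendix: Proofs

### A.1. Proof of Theorem 2

We first build a function that contains every sign matrix at arbitrarily small scales. Let $\beta\in C^\infty(\mathbb R^2)$ equal $1$ near the origin and be supported in the open disc of radius $1/2$. List sign vectors $y^l\in\{\pm1\}^{m_l}$, with $m_l\le l$, so that every finite sign vector occurs infinitely often. Put $\rho_l=4^{-l}$ and
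$$\zeta(s,x)=\sum_{l\ge l_0}\rho_l^{k+1/2}\sum_{i=1}^{m_l}y^l_i\,\beta\Big(\frac{s-i/(m_l+1)}{\rho_l},\frac{x-\rho_l}{\rho_l}\Big).$$
The bumps have disjoint supports, and the $l$-th term has $C^k$ norm $O(2^{-l})$. So $\zeta\in C^k$, and choosing $l_0$ large makes $\|\zeta\|_k$ as small as we wish.

Given any sign matrix $(y_{ij})$ with $m$ rows, put $s_i=i/(m+1)$. By construction there are arbitrarily small $x_j>0$ with
$$\zeta(s_i,x_j)=y_{ij}x_j^{k+1/2},\qquad\nabla\zeta(s_i,x_j)=0. \tag{3}$$

Next, if $g''\le-1/2$ on $[0,1]$ and $t\in[0,1]$, then $g(t)\le\max g\le g(t)+g'(t)^2$. Suppose in addition that
$$g(t)=y_{ij}x_j^{k+1/2}+O(x_j^{k+1}),\qquad g'(t)=O(x_j^k), \tag{4}$$
with constants independent of $x_j$. Then $\max g$ has strict sign $y_{ij}$ once $x_j$ is small.

We arrange (4) in each of the two cases. Surplus bag parameters are fixed at zero, and surplus coordinates of $\Phi$ are zero and receive weight zero.

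**Case $d=2k+3$, $N=2$.** Write $z=(s,\xi)$. Let $\xi\in[0,1]^{2k+2}$ affinely parametrize the polynomial maps $U_\xi:\mathbb R\to\mathbb R^2$ of degree at most $k$ with coefficients in $[-\epsilon,\epsilon]$. Define
$$\Phi(s,\xi,\alpha)=\big(\alpha,\,-\alpha^2/2+\zeta(s,\alpha)\big)+U_\xi(\alpha).$$

Let $Q\in C^{k+1}$ with $\|Q\|_k<\epsilon$. The Taylor coefficients of $Q(s,\xi,\cdot)$ at $0$ up to order $k$ lie in $[-\epsilon,\epsilon]$ and are continuous in $\xi$. By Brouwer's theorem, for each $s_i$ there is $\xi_i$ such that $U_{\xi_i}$ is the negative of this Taylor polynomial. Then $E_i=U_{\xi_i}+Q(s_i,\xi_i,\cdot)$ satisfies $E_i(\alpha)=O(\alpha^{k+1})$ and $E_i'(\alpha)=O(\alpha^k)$.

Take $w=(x_j,1)$ and $c=x_j^2/2$. On the bag $(s_i,\xi_i)$, the score minus the threshold is
$$g(\alpha)=-\tfrac12(\alpha-x_j)^2+\zeta(s_i,\alpha)+\langle w,E_i(\alpha)\rangle .$$
If $\epsilon$ and $\|\zeta\|_k$ are small in terms of $k$, then $g''\le-1/2$. By (3), condition (4) holds at $t=x_j$.

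**Case $d=1$, $N=2k+1$.** Let $\Phi_0(z,\alpha)$ have the coordinates
$$z,\dots,z^k,\qquad \alpha,\alpha z,\dots,\alpha z^{k-1},\qquad-\alpha^2/2 .$$
Obtain $\Phi$ by adding $\zeta(\alpha,z)$ to the last coordinate. Fix the last weight at $1$ and put $S=\langle w,\Phi_0+Q\rangle-c$. For $t\in[0,1]$, consider the equations
$$\partial_z^lS(0,t)=0\quad(0\le l\le k),\qquad\partial_z^l\partial_\alpha S(0,t)=0\quad(0\le l<k).$$
These are $2k+1$ linear equations in $c$ and the other $2k$ weights.

When $Q=0$, the second group determines the weights of the $\alpha z^l$, and the first group then determines the rest. The inverse of this triangular system is bounded uniformly in $t$. Only derivatives of $Q$ of order at most $k$ enter the equations. So for small $\epsilon$ there is a solution bounded in terms of $k$ alone.

For this solution, $S(z,t)=O(z^{k+1})$ and $\partial_\alpha S(z,t)=O(z^k)$, since $Q\in C^{k+1}$. Apply the solution for $t=s_i$ to the bag $z=x_j$. Then $g(\alpha)=S(x_j,\alpha)+\zeta(\alpha,x_j)$ satisfies (4) at $t=s_i$. It also satisfies $g''\le-1/2$ when $\epsilon$ and $\|\zeta\|_k$ are small.

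**Conclusion.** In both cases every sign matrix is realized with strict inequalities, so the VC-dimension is infinite. Every bag has bounded $C^2$ norm and a coordinate that is $C^1$-close to $\alpha$. It is therefore embedded, with bounded length and curvature.

Finally, shattering some $m$ bags with strict inequalities is an open condition on the feature map. It holds on a dense subset of the $\epsilon$-ball, because $C^{k+1}$ is dense in $C^k$. Intersecting over $m$ gives a residual set. ∎

### A.2. Proofs of Theorem 3 and Corollary 4

We use four published facts.

**Fact 6 [sign conditions; Basu et al., 2005]** *Given $S\ge1$ polynomials of degree at most $E\ge 1$ on $\mathbb R^\ell$, the sets on which all of them have prescribed signs have at most $(10SE)^\ell$ connected components in total.*

**Fact 7 [quantifier elimination; Theorem 1.2 of Renegar, 1992, Part I]** *Consider a formula $\exists x\in\mathbb R^{n_1}\,\forall y\in\mathbb R^{n_2}\,\phi$ with $\ell\ge1$ free variables, where $\phi$ is a Boolean combination of $S\ge2$ polynomial inequalities of degree at most $E\ge2$. It is equivalent to a disjunction of at most $G^\ell$ conjunctions, each of at most $G$ polynomial relations of degree at most $G$. Here $\log G=O(n_1n_2\log(SE))$.*

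By Fact 6, the set defined by such a formula has at most $(10G^3)^\ell$ connected components.

**Fact 8 [discriminants; Gelfand et al., 1994, Chapter 13]** *Let $E\ge2$. On the space of polynomials $g$ of degree at most $E$ in $j$ variables, there is a nonzero polynomial of degree $(j+1)(E-1)^j$ that vanishes whenever $g$ and $\nabla g$ have a common zero. For $j=0$ it is the constant $g$ itself.*

**Fact 9 [Kergin interpolation; Micchelli & Milman, 1980]** *Let $f\in C^m([0,1]^D)$. Let $f[x_0,\dots,x_j]$ be $1/j!$ times the average of the $j$-th differential of $f$ at $\sum_it_ix_i$, with $t$ uniform on the standard simplex. For any points $y,y_1,\dots,y_m$ of the cube, not necessarily distinct,*
$$f(y)=\sum_{j=0}^{m-1}f[y_1,\dots,y_{j+1}](y-y_1,\dots,y-y_j)+f[y_1,\dots,y_m,y](y-y_1,\dots,y-y_m).$$

For a signed coordinate vector $v\in\{\pm e_1,\dots,\pm e_N\}$, let $W_v=\{w:\langle w,v\rangle=|w|_\infty\}$. These $2N$ cones cover $\mathbb R^N$. The *coefficient norm* of a polynomial map is the sum of the absolute values of its coefficients. It is submultiplicative on scalar polynomials.

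**Lemma 10 [one-sided interpolation]** *Let $R:[0,1]^D\to\mathbb R^N$ be $C^{2K}$, let $y_1,\dots,y_K\in[0,1]^D$, and fix $v$. There is $Z\in\mathcal P_{2K}$, of coefficient norm at most $2N(2D)^{2K}\|R\|_{2K}$, such that $Z(y_l)=R(y_l)$ for all $l$ and*
$$\langle w,Z(y)\rangle\le\langle w,R(y)\rangle\qquad\text{for all }y\in[0,1]^D,\ w\in W_v .$$

*Proof.* Put $\rho=\|R\|_{2K}$. Apply Fact 9 to each coordinate of $R$, listing each $y_l$ twice. Let $Z_0$ be the polynomial map given by the sum over $j<2K$.

In each coordinate, the $j$-th term is a sum of $D^j$ products. Each product consists of a scalar of size at most $\rho$ and $j$ linear factors of coefficient norm at most $2$. So $Z_0$ has coefficient norm at most $N\rho\sum_{j<2K}(2D)^j\le N\rho(2D)^{2K}$.

Let $\omega(y)=\prod_l|y-y_l|_2^2$, which has coefficient norm at most $(4D)^K$. The last term of Fact 9 gives
$$|R(y)-Z_0(y)|_\infty\le\rho\prod_l|y-y_l|_1^2\le\rho D^K\omega(y).$$
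Set $Z=Z_0-N\rho D^K\omega\,v$. It has the stated norm, and it agrees with $R$ wherever $\omega$ vanishes. For $w\in W_v$,
$$\langle w,Z-R\rangle\le\rho D^K\omega\,\big(|w|_1-N|w|_\infty\big)\le0 .$$
∎

Write $B(x,r)$ for the closed $\ell_\infty$-ball of radius $r$ around $x$.

**Lemma 11 [a common remainder]** *Let $|\Phi|_k\le M$, $a\le k$, $2K\le k$ and $0<r\le1$. For any $x_1,\dots,x_a\in[0,1]^D$ there are $T_1,\dots,T_a\in\mathcal P_k$ and a $C^k$ map $R$ on $[0,1]^D$ such that $\Phi=T_i+R$ on $B(x_i,r)\cap[0,1]^D$ for each $i$, and*
$$\|R\|_{2K}\le M(28k^2D)^k\,r^{k-2K}.$$

*Proof.* Join $i$ and $i'$ when $|x_i-x_{i'}|_\infty\le4r$. For each connected component $\mathcal C$ of this graph, let $T_{\mathcal C}$ be the degree $k-1$ Taylor polynomial of $\Phi$ at one of the points $x_i$, $i\in\mathcal C$. Put $T_i=T_{\mathcal C}$ for $i\in\mathcal C$.

Let $\chi_{\mathcal C}$ be the indicator of $\bigcup_{i\in\mathcal C}B(x_i,3r/2)$, convolved with $k+2$ copies of the uniform density on $B(0,r/(2k+4))$. This function is $C^k$. It equals $1$ on each $B(x_i,r)$ with $i\in\mathcal C$, and vanishes outside $\bigcup_{i\in\mathcal C}B(x_i,2r)$. Different components thus have disjoint supports. Placing each derivative on a different copy of the density gives
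$$|\partial^\nu\chi_{\mathcal C}|\le\big((2k+4)/r\big)^{|\nu|}\qquad(|\nu|\le k).$$

Set $R=\sum_{\mathcal C}\chi_{\mathcal C}\,(\Phi-T_{\mathcal C})$. The support of $\chi_{\mathcal C}$ lies within $\ell_1$-distance $4kDr$ of the expansion point. On it, Taylor's theorem gives $|\partial^\nu(\Phi-T_{\mathcal C})|_\infty\le M(4kDr)^kr^{-|\nu|}$. The Leibniz rule now yields
$$\|R\|_{2K}\le M(4kDr)^k\big((2k+5)/r\big)^{2K},$$
which implies the claim. ∎

**Lemma 12 [near misses are rare]** *Let $\Sigma\subset\mathbb R^J$ be semialgebraic. Suppose its intersection with every affine subspace of dimension $j\ge1$ has at most $\Gamma^j$ connected components. If $Q\sim\mathcal N(0,\sigma^2I)$, then*
$$\Pr\big[Q\notin\Sigma\ \text{ and }\ B(Q,\epsilon)\cap\Sigma\ne\emptyset\big]\le36J^3\Gamma\epsilon/\sigma .$$

*Proof.* The simplex $S=\{x:x_i\ge-\epsilon\text{ for all }i,\ \sum_ix_i\le J\epsilon\}$ contains $B(0,\epsilon)$ and has Euclidean diameter at most $t=3J\epsilon$. On the event in question, choose a face $F$ of $S$ of least dimension such that $Q+F$ meets $\Sigma$. We bound the probability separately for each possible $F$.

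Suppose $F$ is a vertex $x$, and condition on the line $Q+\mathbb Rx$. It meets $\Sigma$ in at most $\Gamma$ intervals. Since $Q\notin\Sigma$ and $Q+x\in\Sigma$, the point $Q$ lies within $t$ of an endpoint of one of them. This has probability at most $2\Gamma\cdot2t/(\sqrt{2\pi}\sigma)\le2\Gamma t/\sigma$.

Suppose $F$ has dimension $j\ge1$, and let $H$ be the affine hull of $Q+F$. By minimality, the relative boundary of $Q+F$ misses $\Sigma$. Hence $Q+F$ contains an entire component of $\Sigma\cap H$. Condition on the projection of $Q$ orthogonal to the directions of $F$. This fixes $H$, and we may choose one point in each component of $\Sigma\cap H$. A given point lies in $Q+F$ with probability at most $\mathrm{vol}_j(F)/\sigma^j\le(t/\sigma)^j$. So this face contributes at most $(\Gamma t/\sigma)^j$.

There are at most $(J+1)^{j+1}$ faces of dimension $j$. With $\mu=(J+1)\Gamma t/\sigma$, the total is at most $2\mu+(J+1)\sum_{j\ge1}\mu^j$. If $\mu\le1/2$, this is at most $2(J+2)\mu\le36J^3\Gamma\epsilon/\sigma$. If $\mu>1/2$, the claimed bound exceeds $1$. ∎

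The next lemma is a counting argument in the style of Karpinski & Macintyre (1997).

**Lemma 13 [polynomial models have few tables]** *Let $f_1,\dots,f_K$ be polynomials of degree at most $E\ge2$ in $(\xi,\alpha)\in\mathbb R^\ell\times\mathbb R^n$. Let $A_1,\dots,A_K\subset\mathbb R^n$ be closed cubes. As $\xi$ varies, the vector*
$$\Big(\mathbf 1\big\{\max_{\alpha\in A_e}f_e(\xi,\alpha)\ge0\big\}\Big)_{e\le K}$$
*takes at most $\big(10K(6E)^{n+1}\big)^\ell$ values.*

*Proof.* For a polynomial $g(\alpha)$ of degree at most $E$, let $\mathrm{Disc}_e(g)$ be the product of the discriminants (Fact 8) of its restrictions to the affine hulls of the $3^n$ faces of $A_e$. Each restriction map is onto, so $\mathrm{Disc}_e$ is a nonzero polynomial. Its degree is at most $3^n(n+1)E^n\le(6E)^n$. If $\max_{A_e}g=0$, then a maximizer is a critical zero on the face containing it in its relative interior. In that case $\mathrm{Disc}_e(g)=0$.

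Choose one $\xi$ for each value of the vector. Adding a small positive constant to every $f_e$ makes all maxima nonzero at these finitely many points, without changing their labels. Next add to each $f_e$ a small generic polynomial in $\alpha$ of degree at most $E$. This preserves the signs and makes every $\mathrm{Disc}_e(f_e(\xi,\cdot))$ nonzero at the chosen points.

On the set where these $K$ polynomials in $\xi$ are nonzero, the maxima are continuous and never vanish. So the chosen points lie in distinct components of that set. The polynomials have degree at most $(6E)^{n+1}$, and Fact 6 applies. ∎

**Proof of Theorem 3.** For an absolute constant $c_0\ge2$ fixed below, put
$$\kappa=\lceil c_0n\lambda\rceil,\qquad a=\kappa p,\qquad a'=\kappa d,\qquad K=aa',\qquad E=k\Delta+2 .$$
If $C$ is large in terms of $c_0$, then (1) gives $k\ge8K$. Note that $q\le a$ and $d+n\le a'$, and that $a,a',d,n,N,p$ are all at most $K$.

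Let $L\ge(d+n)\Delta^2$ be an integer, also fixed below, and put $r=(d+n)\Delta^2/L$. Divide $[0,1]^q$, $[0,1]^d$ and $[0,1]^n$ into closed cubes of side $1/L$, called *cells*. A *frame* consists of

- a cell $\Theta\subset[0,1]^q$ and a signed coordinate vector $v$;
- cells $X_i\subset[0,1]^d$ and $A_i\subset[0,1]^n$, for $i=1,\dots,a$.

There are $2NL^{q+a(d+n)}\le2NL^{2K}$ frames.

By Markov's inequality for polynomials, the first partial derivatives of $u$ are at most $\Delta^2$ in absolute value. So in a given frame, all points $(\theta,u(z,\alpha))$ with $(\theta,z,\alpha)\in\Theta\times X_i\times A_i$ lie in $B(x_i,r)$, where $x_i$ is any one of them. For each frame, fix $T_1,\dots,T_a$ and $R$ from Lemma 11. They do not depend on $Q$. Set
$$\eta=M(28k^2D)^kr^{k-2K},\qquad\epsilon=4N(2D)^{2K}\eta .$$

A *configuration* in the frame is a choice of $z_i\in X_i$ for $i\le a$, and of $(\theta_j,w_j,c_j)\in\Theta\times W_v\times\mathbb R$ for $j\le a'$. For a table $\pi\in\{0,1\}^{a\times a'}$, let $\Sigma_\pi$ be the set of $P\in\mathcal P_k$ for which some configuration satisfies
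$$\pi_{ij}=\mathbf 1\Big\{\max_{\alpha\in A_i}\big\langle w_j,(T_i+P)(\theta_j,u(z_i,\alpha))\big\rangle\ge c_j\Big\}\quad\text{for all }i,j. \tag{5}$$

*Step 1: in each frame, no $P$ belongs to every $\Sigma_\pi$.* A configuration has $ad+a'p=2K/\kappa$ real coordinates. Since $K\le k$, we have $\log(10K(6E)^{n+1})\le c_1n\lambda$ for an absolute constant $c_1\ge1$ that does not depend on $c_0$. Take $c_0=4c_1$. By Lemma 13, a fixed $P$ realizes at most $2^{2c_1n\lambda K/\kappa}\le2^{K/2}$ of the $2^K$ tables.

*Step 2: with probability at least $1-\delta$, there is no near miss.* We express membership in $\Sigma_\pi$ as in Fact 7. The existential block holds the configuration and one witness $\alpha_{ij}\in A_i$ for each entry equal to $1$. It has at most $3nK$ variables. The universal block is a single $\alpha\in\mathbb R^n$. For each entry equal to $0$, we require that $\alpha\notin A_i$ or that the score at $\alpha$ is below $c_j$.

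This formula has $O(k^2)$ inequalities. They have degree at most $E$ in all variables, including the coefficients of $P$. Restricting $P$ to an affine subspace of dimension $j$ leaves $j$ free variables and does not raise the degree. So Lemma 12 applies to $\Sigma_\pi$ with $\log\Gamma=O(n^2K\lambda)$.

Let $\mathcal G$ be the event that, for every frame and every $\pi$,
$$B(Q,\epsilon)\cap\Sigma_\pi\ne\emptyset\quad\Longrightarrow\quad Q\in\Sigma_\pi .$$
A union bound gives
$$\Pr[\mathcal G^c]\le2NL^{2K}\cdot2^K\cdot\frac{36J^3\Gamma\epsilon}{\sigma}\le\frac M\sigma\,\Lambda^kL^{4K-k}\le\frac M\sigma\,\Lambda^kL^{-k/2}.$$
Here $\Lambda$ collects the factors that do not involve $L$, $M$ or $\sigma$. Since $J\le N(D+1)^k$ and $K\le k$, we have $\log\Lambda=O(n^2\lambda+\log D)$. We may assume $\Lambda\ge(d+n)\Delta^2$. Choosing
$$L=\Big\lceil\Lambda^2\big(1+M/(\sigma\delta)\big)^{2/k}\Big\rceil \tag{6}$$
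gives $\Pr[\mathcal G^c]\le\delta$.

From now on assume $\mathcal G$, and let $\Psi$ satisfy $\|\Psi-\Phi-Q\|_k\le\eta$. A *piece* is a pair $(z,A)$, where $A$ is a cell of $[0,1]^n$. A hypothesis built on $\Psi$ labels the piece positive if it accepts $u(z,\alpha)$ for some $\alpha\in A$.

*Step 3: for each $(\Theta,v)$, the hypotheses with $\theta\in\Theta$ and $w\in W_v$ shatter no $a$ pieces.* Suppose they shatter $(z_1,A_1),\dots,(z_a,A_a)$. Choose cells $X_i\ni z_i$, which completes a frame. Put $R'=R+\Psi-\Phi-Q$. Then
$$\|R'\|_{2K}\le2\eta,\qquad\Psi=T_i+Q+R'\ \text{ on }B(x_i,r)\cap[0,1]^D .$$

Let $\pi$ be any table. By shattering, each column $j$ is realized by some hypothesis $(\theta_j,w_j,c_j)$. For each entry $\pi_{ij}=1$, choose an accepted point $y_{ij}=(\theta_j,u(z_i,\alpha_{ij}))$ with $\alpha_{ij}\in A_i$. Apply Lemma 10 to $R'$ and these points, padded arbitrarily to a list of length $K$. We obtain $Z\in\mathcal P_k$ of coefficient norm at most $\epsilon$.

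We check that $P=Q+Z$ satisfies (5) at this configuration.

- If $\pi_{ij}=1$, then $(T_i+P)(y_{ij})=\Psi(y_{ij})$, so the maximum is at least $c_j$.
- If $\pi_{ij}=0$, then every $y=(\theta_j,u(z_i,\alpha))$ with $\alpha\in A_i$ satisfies $\langle w_j,(T_i+P)(y)\rangle\le\langle w_j,\Psi(y)\rangle<c_j$.

Thus $B(Q,\epsilon)$ meets $\Sigma_\pi$, and $\mathcal G$ gives $Q\in\Sigma_\pi$. This holds for every $\pi$ in the same frame, contradicting Step 1.

*Step 4: from pieces to bags.* Any $m$ bags consist of $mL^n$ pieces, and the labels of the pieces determine those of the bags. By Step 3 and Sauer's lemma, each pair $(\Theta,v)$ produces at most $(2mL^n)^a$ labelings. So if $m$ bags are shattered, then
$$2^m\le2NL^q(2mL^n)^a .$$
As $q,N\le a$, this forces $m=O(an\log L+a\log a)$. Substituting $a=O(pn\lambda)$, $\log a\le\lambda$ and (6) gives (2). ∎

**Proof of Corollary 4.** The event $\mathcal G$ does not involve the data distribution. So (a) is the standard uniform convergence bound for a class of VC-dimension at most $V$ (Anthony & Bartlett, 1999, Chapter 4). For (b), let $\delta\to0$.

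For (c), fix $\Phi\in C^k$ and $t>0$. Choose $\sigma$ so small that $\|Q\|_k<t$ with probability greater than $1/2$, and take $\delta=1/2$. Some $Q$ then satisfies both $\|Q\|_k<t$ and $\mathcal G$. By Theorem 3, a whole neighborhood of $\Phi+Q$ has finite VC-dimension. ∎

### A.3. Proof of Theorem 5

Put $m=\lfloor\log(1/\sigma)/(4k)\rfloor$ and $\rho=2^{-m}$. Assign to the vectors $y\in\{\pm1\}^m$ distinct multiples $t_y\in[0,1)$ of $\rho$. For $i\le m$, choose a smooth $\varphi_i:[0,1]\to[-1,1]$ that equals $y_i$ within distance $\rho/3$ of each $t_y$, and whose $j$-th derivative is $O_k(\rho^{-j})$ for $j\le k$. Define
$$\gamma_i(\alpha)=\big(1,\ \alpha,\ -\alpha^2+\rho^2\varphi_i(\alpha)/20\big),\qquad w_y=(-t_y^2,\ 2t_y,\ 1).$$
Then $\langle w_y,\gamma_i(\alpha)\rangle=-(\alpha-t_y)^2+\rho^2\varphi_i(\alpha)/20$. If $y_i=1$, the maximum over $\alpha$ is at least $\rho^2/20$. If $y_i=-1$, it is at most $-\rho^2/20$, since $-1/9+1/20<-1/20$.

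Split the first $3G$ coordinates of $\mathbb R^N$ into $G=\lfloor(N-1)/3\rfloor\ge N/6$ blocks of three. For small $\sigma$ we can choose $Gm$ parameter points $z_{g,i}$ whose first coordinates are $\rho$-separated. Using cutoffs of width $\rho$ in that coordinate, define $\Phi$ so that $\Phi(z_{g,i},\cdot)$ equals $c_k\rho^k\gamma_i$ in block $g$ and vanishes in the other blocks. Let the last coordinate be $\alpha$, so that the bags are embedded, and let any remaining coordinates be zero. A small enough constant $c_k>0$ ensures $\|\Phi\|_k\le1$.

The weights $(w_{y^1},\dots,w_{y^G},0)$, with threshold $0$, realize all labelings of these $Gm$ bags. They have $\ell_1$-norm at most $4G$, and every maximum is at distance at least $c_k\rho^{k+2}/20\ge c_k\sigma^{3/4}/20$ from the threshold.

By Markov's inequality, $\|Q\|_0\le2J\sigma$ with probability at least $1/2$. In that case every score changes by at most $8GJ\sigma$, which changes no label when $\sigma$ is small. Hence the VC-dimension is at least $Gm\ge\frac N{30k}\log\frac1\sigma$. ∎

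The same curves give the example mentioned in Section 1. For each $m$, place the $m$ curves $\gamma_i$ in their own parameter interval, with the intervals disjoint. Scale the $m$-th group, cutoffs included, to have $C^m$ norm at most $2^{-m}$. Sum over $m$ and append the coordinate $\alpha$. Positive scaling preserves all signs, so this is a one-parameter $C^\infty$ family of embedded curves in $\mathbb R^4$ with infinite VC-dimension.
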